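# How accurate can a turning bands simulation on the sphere be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely a random sum of $K$ plane waves of $\mathbb R^3$ can reproduce a continuous isotropic correlation function on the sphere, in the uniform norm. Under a fixed bound (at least 2) on the expected sum of squared amplitudes, the optimal worst-case bias has exact order $K^{-1/2}$. With unrestricted amplitudes, its order lies between $K^{-3/2}$ and $K^{-3/5+\epsilon}$. In the latter setting, a correlation function with highest degree $n$ can be reproduced to any precision if and only if $2K>n$.

*Keywords:* Covariance functions; Lower bounds; Plane waves; Spheres; Turning bands

## 1. Introduction

Isotropic Gaussian random fields on the sphere are basic models in cosmology and the geosciences (Marinucci and Peccati, 2011). They can be simulated by truncating their harmonic expansion (Lang and Schwab, 2015). They can also be simulated by averaging random spherical harmonics (Lantuéjoul et al., 2019) or random Legendre waves (Alegría et al., 2020; Greco and Marinucci, 2026). The averaging methods have exact covariances, but evaluate special functions of high degree.

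Emery et al. (2019) use only cosines, as in the Euclidean spectral turning bands method. They continue the component of degree $n$ to $\mathbb R^3$ and simulate it by $K$ plane waves with correlated amplitudes. The covariance then has a bias of order $n^2/K$, so the expansion must be truncated and $K\gg n^2$ is needed. We know of no smaller bound for plane wave simulation of general isotropic covariances, and of no lower bound.

We ask how much of this bias is inherent in the use of plane waves, allowing any joint law for the frequencies, phases and amplitudes. The answers are as follows:

- The dependence on the degree can be removed. With bounded amplitudes and no truncation, $K$ waves give a bias $O(K^{-1/2})$ for every continuous isotropic correlation function.
- This rate is optimal in the worst case when the expected sum of squared amplitudes is bounded.
- Unrestricted amplitudes improve the worst-case rate to $K^{-3/5+\epsilon}$, but cannot improve it beyond $K^{-3/2}$.
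- With unrestricted amplitudes, exactly $\lfloor n/2\rfloor+1$ waves are needed to make the bias arbitrarily small when the highest degree is $n$.

The closest related results concern other approximation problems. Galante et al. (2024) bound from below the amplitudes needed to approximate spherical waves by plane waves of one fixed wavenumber. Chen et al. (2016) localize the spectrum of exponential sums on an interval, and Cottier and Chabaud (2026) obtain rank bounds for sums of coherent states, in both cases for arbitrary coefficients. On a line, an exponential sum solves a differential equation with constant coefficients, which is the classical idea behind Prony's method. The sphere contains no real line, so we use the lines of its complexification.

Section 2 states the results. Section 3 gives the simulation algorithms and Section 4 the lower bounds. A short discussion follows, and the longest proof is deferred to Appendix A.

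## 2. Plane wave fields on the sphere and their bias

### 2.1. Notation

Let $\sigma$ be the uniform probability measure on $\mathbb S^2$. Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\sigma)$, $\Delta$ for the spherical Laplacian, and $\Pi_n$ for the projection onto spherical harmonics of degree $n$. The symbols $\lesssim$ and $\asymp$ hide absolute constants unless stated otherwise.

By Schoenberg (1942), the continuous isotropic correlation functions are
$$C(\theta)=\sum_{n\ge0}a_nP_n(\cos\theta),\qquad a_n\ge0,\quad \sum_n a_n=1,$$
where $P_n$ is the Legendre polynomial and $\theta=\theta(s,s')$ the great circle distance.

A *$K$-wave field* is a centered random field with finite variances of the form
$$Y(s)=\sum_{k=1}^K B_k\cos(\langle\omega_k,s\rangle+\phi_k),\qquad s\in\mathbb S^2,$$
where the variables $B_k,\phi_k\in\mathbb R$ and $\omega_k\in\mathbb R^3$ have any joint law. Its *energy* is $\mathbb E\sum_kB_k^2$, and its *bias* is
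$$b=b(Y,C)=\sup_{s,s'}\big|\mathbb E\,Y(s)Y(s')-C(\theta(s,s'))\big|.$$
Normalized sums of independent copies of $Y$ have the same covariance, and asymptotically Gaussian finite-dimensional distributions. The basic field (3.1) of Emery et al. (2019) is a $K$-wave field whose energy and bias both have order $n^2/K$.

For $0<A\le\infty$, let $\beta_K(C,A)$ be the infimum of the bias over $K$-wave fields of energy at most $A$. Put $\beta_K(A)=\sup_C\beta_K(C,A)$.

The kernel $(2m+1)P_m(\langle s,s'\rangle)$ of $\Pi_m$ has $L^2$ norm $\sqrt{2m+1}$. Hence
$$\big|\mathbb E\|\Pi_mY\|^2-a_m\big|\le\sqrt{2m+1}\;b,\qquad \big|\mathbb E\|Y\|^2-1\big|\le b. \tag{2.1}$$

### 2.2. Main results

**Theorem 2.1.** *For $K\ge1$ and $2\le A<\infty$,*
$$(AK)^{-1/2}\lesssim\beta_K(A)\lesssim K^{-1/2}.$$

**Theorem 2.2.** *Suppose that $a_n>0$ and $a_m=0$ for all $m>n$. Then $\beta_K(C,\infty)=0$ if and only if $2K>n$.*

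**Theorem 2.3.** *For every $\epsilon>0$ there is a constant $c_\epsilon$ such that, for all $K\ge1$,*
$$K^{-3/2}\lesssim\beta_K(\infty)\le c_\epsilon K^{-3/5+\epsilon}.$$

The last lower bound comes from a deterministic inequality. Put $e_\omega(s)=\exp(i\langle\omega,s\rangle)$. An *$N$-sum* is a function $\sum_{k=1}^Nc_ke_{\omega_k}$ with arbitrary $c_k\in\mathbb C$ and $\omega_k\in\mathbb R^3$. Every realization of a $K$-wave field is a $2K$-sum.

**Theorem 2.4.** *Every $N$-sum $F$ satisfies $\|\Pi_nF\|^2\lesssim Nn^{-1/3}\|F\|^2$ for all $n\ge1$.*

## 3. Simulation algorithms

### 3.1. Reduction to one function per degree

For each $n$, let $F_n\ne0$ be a $K$-sum or a real sum of $K$ cosines. Draw independently a uniform phase $\phi$, a uniform rotation $\rho$, and a degree $\kappa$ with law $(a_n)$. The random degree is borrowed from Lantuéjoul et al. (2019) and Alegría et al. (2020). Then
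$$Y(s)=\sqrt2\,\operatorname{Re}\{e^{i\phi}F_\kappa(\rho s)\}/\|F_\kappa\| \tag{3.1}$$
is a $K$-wave field. By Schur orthogonality, its covariance given $\kappa=n$ is $\sum_m\|\Pi_mF_n\|^2P_m(\cos\theta)/\|F_n\|^2$. Its bias is therefore at most $\sum_na_n\mathcal R_n(F_n)/\|F_n\|^2$, where
$$\mathcal R_n(F)=\sum_m d_{mn}\|\Pi_mF\|^2,\qquad d_{mn}=\sup_{[-1,1]}|P_m-P_n|\le2 .$$
We have $\mathcal R_n(F)\le2\mathcal R_n(G)+4\|F-G\|^2$. To obtain a bias $O(\delta)$ with $\delta$ small, it thus suffices to find, for each $n$, such a sum $F$ and a function $G\neq0$ with
$$\mathcal R_n(G)+\|F-G\|^2\lesssim\delta\|G\|^2. \tag{3.2}$$
When proving rates we may take $K$ large, since $Y=0$ has bias 1.

Put $p_m=\sqrt{2m+1}\,P_m$, $\nu=n+1/2$ and $z=\sin\vartheta$ with $|\vartheta|<\pi/2$. We use the classical estimates (Szegő, 1975, Theorems 7.3.3, 7.32.2 and 8.21.5)
$$(\cos\vartheta)^{1/2}|p_m(z)|\lesssim1,\qquad(\cos\vartheta)^{3/2}|p_m'(z)|\lesssim m, \tag{3.3}$$
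$$(\cos\vartheta)^{1/2}p_n(z)=\frac2{\sqrt\pi}\cos\Big(\nu\vartheta-\frac{n\pi}2\Big)+O\Big(\frac1{n\cos\vartheta}\Big),\qquad n\ge1. \tag{3.4}$$

Let $n\ge1$, $m\ge n/2$ and $m\equiv n \pmod 2$. By (3.3) and the identity $P_{j-1}-P_{j+1}=\frac{2j+1}{j(j+1)}(1-z^2)P_j'$,
$$|P_m(z)-P_n(z)|\lesssim\min\big\{(n\cos\vartheta)^{-1/2},\ |m-n|\,n^{-1/2}(\cos\vartheta)^{1/2}\big\}.$$
Taking the geometric mean gives
$$d_{mn}\lesssim\sqrt{|m-n|/n},\qquad m\equiv n\pmod 2, \tag{3.5}$$
which is trivially true for $m<n/2$ as well.

Now suppose that $G\in C^2$ and $G(-s)=(-1)^nG(s)$. Since $|m(m+1)-n(n+1)|\ge n|m-n|$, Jensen's inequality and (3.5) show that
$$\|(\Delta+n(n+1))G\|\lesssim\delta^2n^2\|G\|\quad\Longrightarrow\quad\mathcal R_n(G)\lesssim\delta\|G\|^2. \tag{3.6}$$

### 3.2. Bounded amplitudes

We prove the upper bound in Theorem 2.1. Here $G$ is a real function of $z=s_3$, which is uniform on $[-1,1]$ under $\sigma$. Let $F$ be the part of its Fourier series with frequencies $\xi\in\pi\mathbb Z$ satisfying $\big||\xi|-\nu\big|\le K$. Then $F$ is a sum of at most $2K/\pi+1\le K$ orthogonal cosines, so (3.1) has energy at most 2. We choose $G$ and check (3.2) in three ranges.

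*Case 1: $n\le\sqrt K$.* Take $G=p_n$, so that $\mathcal R_n(G)=0$. The discarded frequencies satisfy $|\xi|>K$. We have
$$|P_n^{(j)}(\pm1)|=\frac{(n+j)!}{2^j\,j!\,(n-j)!}\le \frac{K^j}{j!}.$$
Repeated integration by parts therefore bounds each discarded coefficient by $e\sqrt{2n+1}/|\xi|$. Thus $\|F-G\|^2\lesssim(n+1)/K\lesssim K^{-1/2}$.

*Case 2: $\sqrt K<n\le K^{9/5}$.* Define $\vartheta_0\in(0,\pi/2)$ by $\cos\vartheta_0=\nu/(\nu+K/2)$. Put $z_0=\sin\vartheta_0$ and $\eta=\vartheta_0\cos\vartheta_0$. Then
$$\vartheta_0\asymp\min\{1,\sqrt{K/n}\},\qquad \cos\vartheta_0\gtrsim\eta\asymp\min\{n/K,\sqrt{K/n}\}\ge K^{-1/2}.$$
Take $G=p_n1_{\{|z|\le z_0\}}$, and let
$$H=\frac2{\sqrt\pi}(1-z^2)^{-1/4}\cos\Big(\nu\arcsin z-\frac{n\pi}2\Big)1_{\{|z|\le z_0\}}.$$
Since $\nu\vartheta_0$ is large, $\|H\|^2\asymp\vartheta_0$. By (3.4), $\|G-H\|^2\lesssim n^{-2}\tan\vartheta_0\lesssim K^{-1/2}\vartheta_0$. In particular, $\|G\|^2\asymp\vartheta_0$.

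On each half of $[-z_0,z_0]$, the derivative of $\nu\arcsin z$ is monotone and lies in $[\nu,\nu+K/2]$. One integration by parts bounds each discarded coefficient of $H$ by a constant times $(\cos\vartheta_0)^{-1/2}\big||\xi|-\nu\big|^{-1}$. Consequently,
$$\|F-G\|^2\lesssim\|G-H\|^2+\frac{\vartheta_0}{K\eta}\lesssim K^{-1/2}\vartheta_0 .$$

Let $m\ne n$. The coefficient $(G,p_m)$ vanishes unless $m\equiv n\pmod2$. By orthogonality it can be computed on $[-z_0,z_0]$ or, up to sign, on the complement. So (3.3) gives $|(G,p_m)|\lesssim\min\{\vartheta_0,\pi/2-\vartheta_0\}\lesssim\eta$. Legendre's equation and (3.3) also give
$$|(G,p_m)|=\frac{\big|[(1-z^2)(p_np_m'-p_mp_n')]_{-z_0}^{z_0}\big|}{2|n-m|(n+m+1)}\lesssim\frac1{|n-m|}.$$
By (3.5),
$$\mathcal R_n(G)\lesssim\sum_{j\ge1}\sqrt{j/n}\,\min\{\eta^2,j^{-2}\}\lesssim\sqrt{\eta/n}\lesssim K^{-1/2}\vartheta_0 .$$

*Case 3: $n>K^{9/5}$.* Put $\delta=K^{-3/5}$ and $G=(1-z^2/\delta^2)_+^3\cos(\nu z-n\pi/2)$. Then $\|G\|^2\asymp\delta$. As $n\delta^3>1$,
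$$|((1-z^2)G')'+n(n+1)G|\lesssim n^2\delta^2+n/\delta+\delta^{-2}\lesssim n^2\delta^2$$
on $[-\delta,\delta]$, so (3.6) applies. Two integrations by parts bound each discarded coefficient by a constant times $\delta^{-1}(|\xi|-\nu)^{-2}$. Hence $\|F-G\|^2\lesssim\delta^{-2}K^{-3}\le\delta^2$, and (3.2) holds with $\delta=K^{-3/5}$.

In all three cases, (3.2) holds with $\delta=K^{-1/2}$. ∎

### 3.3. Unrestricted amplitudes

*Sufficiency in Theorem 2.2.* The function $p_m(\sin(\delta s_3)/\delta)$ is a sum of $\lfloor m/2\rfloor+1$ cosines, with frequencies $m\delta,(m-2)\delta,\dots$. It tends uniformly to $p_m(s_3)$ as $\delta\to0$. If $2K>n$, we may use these functions in (3.1) for all $m\le n$, and the bias tends to zero. ∎

This is the superoscillation effect (Berry, 1994). We next use it to build narrow windows from few waves, as in the superdirective arrays of Schelkunoff (1943).

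*Upper bound in Theorem 2.3.* Fix $0<\epsilon\le1/18$, and let constants depend on $\epsilon$. By the preceding proof and Case 3, only the range $2K\le n\le K^{9/5}$ remains. Put
$$\ell=n^{-1/3},\qquad\lambda=\min\{1,Kn^{-5/6-\epsilon}\}\ge\ell .$$
Fix a smooth even function $\psi$ with values in $[0,1]$, supported in $[-1,1]$ and equal to 1 on $[-1/2,1/2]$. Let $\varphi$ be the longitude, and take
$$G(s)=\alpha(\varphi)(s_1+is_2)^n.$$
Here $\alpha\equiv1$ if $\lambda=1$. Otherwise $\alpha$ is the $\pi$-periodic function equal to $\psi(\varphi/\lambda)$ on $[-\pi/2,\pi/2]$. In both cases $\|G\|^2\asymp\lambda n^{-1/2}\ge1/n$.

If $\lambda=1$, then $\mathcal R_n(G)=0$. If $\lambda<1$, then $n\lambda\ge K^{1/(5/6+\epsilon)}$, and
$$(\Delta+n(n+1))G=\frac{\alpha''+2in\alpha'}{1-s_3^2}(s_1+is_2)^n$$
has norm $O(n/\lambda)\|G\|$. By (3.6),
$$\mathcal R_n(G)\lesssim(n\lambda)^{-1/2}\|G\|^2\le K^{-3/5+\epsilon}\|G\|^2.$$
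It remains to approximate $G$ uniformly within $O(n^{-2})$ by a $K$-sum. Call a uniform error *negligible* if it is $O(n^{-q})$ for every $q$.

Multiplying $G$ by $\psi(s_3/\ell)$ causes a negligible error. A smooth partition of unity in longitude, at scale $\ell$, splits the product into $O(\lambda/\ell)$ pieces. After a rotation about the polar axis, each piece is supported within distance $3\ell$ of $(1,0,0)$. It has the form $e^{ins_2}g(s_2,s_3)$, with
$$|\partial_2^{\,j}\partial_3^{\,k}g|\le c_{jk}\,\ell^{-j}n^{k/2}. \tag{3.7}$$
To see this, put $s_1=(1-s_2^2-s_3^2)^{1/2}$ and expand:
$$(s_1+is_2)^ne^{-ins_2}=\exp\{-ns_3^2/2+O(n|s_2|^3+n|s_3|^3)\}.$$
This function is holomorphic and bounded for complex $|s_2|,|s_3|\lesssim\ell$ with $|\operatorname{Im}s_3|\le n^{-1/2}$. Cauchy's estimates give (3.7), because each derivative of the cutoffs costs only $O(1/\ell)$.

Let $\tilde g$ be the periodization of $g$ with period $20\ell$ in each variable, and let $\theta=\arccos s_1$. On the whole sphere, the piece equals
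$$e^{ins_2}\,\tilde g(s_2,s_3)\,\psi\big(\theta/(6\ell)\big).$$
We approximate the last two factors separately.

1. Keep the Fourier frequencies of $\tilde g$ with $|\xi_2|\le n^{1/3+\epsilon/4}$ and $|\xi_3|\le n^{1/2+\epsilon/4}$. There are $O(n^{1/6+\epsilon/2})$ of them, and the error is negligible by (3.7).
2. Truncate the cosine series of $\psi(\theta/(6\ell))$ at degree $m=\lceil n^{1/3+\epsilon/4}\rceil$, again with negligible error. This gives a polynomial of degree at most $m$ in $s_1$. Substituting $(e^{i\delta s_1}-1)/(i\delta)$ for $s_1$, with $\delta$ small, approximates it as well as we wish by an $(m+1)$-sum.

Each piece thus needs $O(n^{1/2+3\epsilon/4})$ exponentials. The total is $O(\lambda n^{5/6+3\epsilon/4})=O(Kn^{-\epsilon/4})$, which is at most $K$ for large $K$. ∎

## 4. Lower bounds

### 4.1. Bounded amplitudes

The idea is that waves with small amplitudes cannot separate degree $n$ from degree $n+2$.

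For $\mu\ge1$ and $r>0$, the Bessel functions satisfy (Barceló and Córdoba, 1989; Varona, 1994)
$$|J_\mu(r)|\lesssim r^{-1/4}(|r-\mu|+\mu^{1/3})^{-1/4},\qquad|J_\mu'(r)|\lesssim r^{-3/4}(|r-\mu|+\mu^{1/3})^{1/4}.$$
Let $j_n(r)=\sqrt{\pi/(2r)}\,J_{n+1/2}(r)$ with $n\ge1$. For $r\ge n/2$, use these bounds and $J_{\mu-1}-J_{\mu+1}=2J_\mu'$. For $r<n/2$, use $|j_n(r)|\le r^n/(2n+1)!!\le(e/4)^n$. Uniformly in $r\geq 0$, we obtain
$$|j_n(r)|\lesssim n^{-3/4},\qquad|j_n(r)-j_{n+2}(r)|\lesssim n^{-1}. \tag{4.1}$$

Let $F=\sum_kc_ke_{r_ku_k}$ with $r_k\ge0$ and $u_k\in\mathbb S^2$, and put $M=\sum_k|c_k|$. Define a seminorm by
$$|x|_m^2=\sum_{k,l}x_k\bar x_lP_m(\langle u_k,u_l\rangle),$$
so that $|x|_m\le\sum_k|x_k|$. Let $x^{(m)}=(c_kj_m(r_k))_k$. The plane wave expansion
$$\Pi_me_{ru}=i^m(2m+1)j_m(r)P_m(\langle u,\cdot\rangle)$$
gives $\|\Pi_mF\|^2=(2m+1)|x^{(m)}|_m^2$. By (4.1) and (3.5),
$$|x^{(n)}|_n\le|x^{(n+2)}|_n+O(M/n),\qquad|x^{(n+2)}|_n^2\le|x^{(n+2)}|_{n+2}^2+O(n^{-1/2}\cdot n^{-3/2}M^2).$$
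Hence, for an absolute constant $c_0\ge1$,
$$\|\Pi_nF\|^2\le2\|\Pi_{n+2}F\|^2+c_0M^2/n .$$

For a $K$-wave field of energy at most $A$, we have $M=\sum_k|B_k|$ and $\mathbb EM^2\le AK$. Take $C=P_n(\cos\theta)$ with $n=\lceil2c_0AK\rceil$. Then (2.1) yields
$$1-\sqrt{2n+1}\,b\le2\sqrt{2n+5}\,b+1/2 .$$
Thus $b\gtrsim(AK)^{-1/2}$, which completes the proof of Theorem 2.1. ∎

### 4.2. Unrestricted amplitudes

Away from the south pole, use the stereographic coordinate $w=(s_1+is_2)/(1+s_3)$. Put
$$t=\frac{\bar w}{1+|w|^2},\qquad D=(1+|w|^2)^2\frac{\partial}{\partial\bar w}.$$
The operator $D$ is a coordinate form of the spin-raising operator of Newman and Penrose (1966). We have $Dw=0$, $Dt=1$ and
$$s_1+is_2=2w(1-wt),\qquad s_1-is_2=2t,\qquad s_3=1-2wt. \tag{4.2}$$
For fixed $w$, these formulas describe a line on the complexified sphere, along which $D$ differentiates. Since $\sigma$ has density $\pi^{-1}(1+|w|^2)^{-2}$ in the $w$-plane, $\int D\varphi\,d\sigma=0$ for $\varphi\in C_c^1(\mathbb C)$. We may therefore integrate by parts with $D$.

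Write $\omega=(\operatorname{Re}\zeta,\operatorname{Im}\zeta,\tau)$. From (4.2),
$$De_\omega=iq_\omega(w)e_\omega,\qquad q_\omega(w)=\zeta-2\tau w-\bar\zeta w^2. \tag{4.3}$$
The operators $D-iq_\omega$ commute, because $Dw=0$. So every $N$-sum satisfies
$$\prod_{k=1}^N(D-iq_{\omega_k})F=0, \tag{4.4}$$
whatever its amplitudes.

*Necessity in Theorem 2.2.* Let $Y_j$ be $K$-wave fields with $b(Y_j,C)\to0$, and put $\Pi_>=\sum_{m>n}\Pi_m$. By (2.1), $\mathbb E\|\Pi_>Y_j\|^2\to0$. If $\delta_j>0$ tends to zero slowly enough, then
$$\mathbb E\Big[\|\Pi_nY_j\|^2-\frac{a_n}2\|Y_j\|^2-\delta_j^{-1}\|\Pi_>Y_j\|^2\Big]\longrightarrow\frac{a_n}2 .$$
For large $j$, choose a realization that makes the bracket positive, and normalize it. This gives $2K$-sums $F_j$ with
$$\|F_j\|=1,\qquad \|\Pi_nF_j\|^2\ge a_n/2,\qquad \|\Pi_>F_j\|^2\le\delta_j.$$
A subsequence converges in $L^2$ to a function $f$ with $\Pi_>f=0$ and $\Pi_nf\ne0$.

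By (4.4), each $F_j$ is annihilated by a nonzero operator $\sum_{m=0}^{2K}Q_{j,m}(w)D^m$, whose coefficients are polynomials of degree at most $4K$. Such operators form a finite-dimensional space. Normalize them there and pass to a convergent subsequence. Integration by parts against test functions shows that
$$\sum_{m=0}^{2K}Q_m(w)D^mf=0, \tag{4.5}$$
where the polynomials $Q_m$ are not all zero.

By (4.2), $D^n$ annihilates harmonics of degree less than $n$. It maps the basis functions $(s_1\pm is_2)^jP_n^{(j)}(s_3)$, $0\le j\le n$, to nonzero multiples of $w^{n\pm j}$. Thus $D^nf$ is a nonzero polynomial in $w$, and $D^{n+1}f=0$.

Suppose that $2K\le n$, and let $m$ be the least index with $Q_m\ne0$. Applying $D^{n-m}$ to (4.5) gives $Q_mD^nf=0$, a contradiction. ∎

Theorem 2.4 is a quantitative consequence of (4.3), proved in Appendix A.

*Lower bound in Theorem 2.3.* Take $C=P_n(\cos\theta)$. Theorem 2.4 and (2.1) give, for an absolute constant $c_1\ge1$,
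$$1-\sqrt{2n+1}\,b\le c_1Kn^{-1/3}(1+b).$$
Choosing $n=\lceil(2c_1K)^3\rceil$ yields $b\gtrsim K^{-3/2}$. ∎

## 5. Discussion

The factor $n^2$ in the bias of Emery et al. (2019) is not inherent in plane waves. Once the Fourier coefficients of Section 3.2 have been computed, a basic field costs $O(K)$ operations per site and needs no matrix square root. We have not optimized the constants. Note also that a small uniform bias controls individual coefficients $a_m$ only to the extent given by (2.1).

Some bias is inherent. No fixed number of plane waves can match, for all covariances, the exactness that a single Legendre wave achieves in Alegría et al. (2020).

The constructions of Section 3.3 rely on heavy cancellation, so their interest is theoretical. They show that the energy restriction in Theorem 2.1 cannot be dropped. We have not determined the optimal exponent in Theorem 2.3, which lies between $3/5$ and $3/2$.

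## Appendix A. Proof of Theorem 2.4

We decompose functions into wave packets. First we show that an $N$-sum is carried by packets close to one of its waves. Then we show that a spherical harmonic has little mass on the packets close to any given wave. The second step is a positive commutator argument, a standard device in semiclassical analysis (Zworski, 2012).

### A.1. Wave packets

Put $\ell=n^{-1/3}$ and $h=\ell^{-2}$. We may assume $\ell\le1/4$ and $N\ell\le1$, since the claim is otherwise trivial. Then $4N\le h$.

For $\varphi$ supported on the upper hemisphere, define
$$T_\varphi F(\rho,r)=\int F(\rho s)\varphi(s)e^{-irs_1}d\sigma(s),\qquad[\varphi]^2=\frac12\int_{s_3>0}\frac{|\varphi|^2}{s_3}d\sigma,$$
where $\rho\in SO(3)$ and $r>0$. Let $\|\cdot\|_*$ be the $L^2$ norm for $d\rho\,r\,dr$, with $d\rho$ the Haar probability measure.

Call $\varphi$ *pure* if it is a function of $s_3$ times a power of $w$ or $\bar w$. For pure $\varphi$,
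$$\|T_\varphi F\|_*=[\varphi]\,\|F\|. \tag{A.1}$$
Indeed, multiply $\rho$ on the right by the rotation of angle $\alpha$ about the polar axis. Up to a phase, $T_\varphi F$ becomes the planar Fourier transform of $F(\rho s)\varphi(s)/(4\pi s_3)$, in the variables $(s_1,s_2)$, at $r(\cos\alpha,\sin\alpha)$. Average over $\alpha$, apply Plancherel's theorem, and average over $\rho$.

Our basic window is $\chi=(s_3)_+^h$, for which $[\chi]^2=1/(8h)$. For integers $0\le j\le h/2$, a beta integral gives
$$\big[(1-s_3)^{j/2}(s_3)_+^{h-j}\big]^2\le\frac{j!}{4(2h-2j)^{j+1}}\le2\,j!\,\ell^{2j}[\chi]^2. \tag{A.2}$$

Fix a spherical harmonic $f$ of degree $n$ with $\|f\|=1$. Put $u=T_\chi f/[\chi]$, and let $\mu$ be the probability measure $|u|^2d\rho\,r\,dr$. For $\omega\in\mathbb R^3$, write
$$\rho^\top\omega-(r,0,0)=(\operatorname{Re}\zeta,\operatorname{Im}\zeta,\tau),\qquad x_\omega(\rho,r)=\ell+\frac{\ell^{-1}+2\ell|\tau|}{|\zeta|},$$
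with $x_\omega=\infty$ when $\zeta=0$. The theorem follows from the next two lemmas by taking the supremum over $f$.

### A.2. Localization of an $N$-sum

**Lemma A.1.** *If $F$ is an $N$-sum with frequencies $\omega_1,\dots,\omega_N$, then*
$$|(F,f)|^2\le900\,\|F\|^2\sum_{k=1}^N\int\min\{1,x_{\omega_k}^2\}\,d\mu .$$

*Proof.* Consider the commuting operators $U_1=\ell D$, $U_2=w/\ell$ and $U_3=w^2/\ell$. We have $Ds_3=-2w$, and $|w|^2\le1-s_3\le1$ on the upper hemisphere. So, for a multi-index $\gamma$ with $|\gamma|=2m\le2N$, the function $U^\gamma\chi$ is pure and
$$|U^\gamma\chi|\le(2/\ell)^{2m}(1-s_3)^m(s_3)_+^{h-2m}.$$
By (A.2), $[U^\gamma\chi]\le\sqrt2\,8^mm!\,[\chi]$. There are $(m+1)(2m+1)\le6^m$ such multi-indices. By (A.1), the function
$$W=\sum_{m=0}^N\frac{100^{-m}}{m!}\sum_{|\gamma|=2m}|T_{U^\gamma\chi}F|$$
therefore satisfies $\|W\|_*\le3[\chi]\|F\|$.

Put $S=\sum_kx_{\omega_k}^2$. Fix $(\rho,r)$ with $100S\le1$, and let $\zeta_k,\tau_k$ correspond to $\omega_k$. Define
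$$X_k=(iD+2\tau_kw+\bar\zeta_kw^2)/\zeta_k .$$
This is a combination of $U_1,U_2,U_3$ whose coefficients have absolute sum $x_{\omega_k}$. By (4.3) and integration by parts,
$$\int e_{\omega_k}(\rho s)e^{-irs_1}\,(1-X_k)\varphi\;d\sigma=0,\qquad\varphi\in C_c^1(\mathbb C).$$
The $X_k$ commute and $\chi\in C_c^{2N}(\mathbb C)$. Hence $T_\varphi F(\rho,r)=0$ for $\varphi=\prod_k(1-X_k^2)\chi$. Expanding the product gives, at this point,
$$|T_\chi F|\le\sum_{m=1}^N\frac{S^m}{m!}\sum_{|\gamma|=2m}|T_{U^\gamma\chi}F|\le100\,S\,W .$$
Since $|T_\chi F|\le W$ always holds, we have $|T_\chi F|\le\min\{1,100S\}W$ everywhere. The polarized form of (A.1) and the Cauchy–Schwarz inequality give
$$|(F,f)|^2\le9\|F\|^2\int\min\{1,100S\}^2d\mu .$$
Finally, $\min\{1,100S\}^2\le100\sum_k\min\{1,x_{\omega_k}^2\}$. ∎

### A.3. Spreading of a spherical harmonic

**Lemma A.2.** *For every $\omega\in\mathbb R^3$, we have $\int\min\{1,x_\omega^2\}\,d\mu\lesssim\ell$.*

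*Proof.* Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis. Let $V_j$ differentiate along right multiplication of $\rho$ by rotations about $\mathbf e_j$. Since $\Delta f=-n(n+1)f$,
$$\sum_jV_j^2u=-n(n+1)u. \tag{A.3}$$
Put $\chi'=h(s_3)_+^{h-1}$. Integration by parts on the sphere gives
$$[\chi]V_1u=-T_{s_2\chi'}f,\qquad[\chi](V_2u-iru)=T_{s_1\chi'}f-irT_{(1-s_3)\chi}f,\qquad[\chi]V_3u=-irT_{s_2\chi}f .$$
Each window here is a sum of at most two pure ones, which are controlled by (A.2) with $j=1$. As $h\le n$, there is a function $v\ge0$ with $\|v\|_*\lesssim1$ such that
$$|V_1u|+|V_2u-iru|+|V_3u|\le\ell(n+r)v. \tag{A.4}$$

*Step 1: small $r$.* For $r\le n/2$, (A.3) and (A.4) give
$$n^2\int|u|^2d\rho\le\sum_j\int|V_ju|^2d\rho\le\frac{n^2}2\int|u|^2d\rho+O(\ell^2n^2)\int v^2d\rho .$$
Hence $\mu\{r\le n/2\}\lesssim\ell^2$. From now on, fix $r>n/2$.

*Step 2: transport.* Equation (A.3) implies $\sum_jV_j\operatorname{Im}(\bar uV_ju)=0$. Test this identity against a smooth real function $g(\rho)$ with $|V_jg|\lesssim1$ for all $j$. By (A.4),
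$$\Big|\int|u|^2\,V_2g\,d\rho\Big|\lesssim\ell\int|u|\,v\,d\rho. \tag{A.5}$$
Write $\omega=R\hat\omega$ with $R\ge0$ and $\hat\omega\in\mathbb S^2$. Put $y=\rho^\top\hat\omega$, so that $V_jy=-\mathbf e_j\times y$. For a fixed unit vector $y^*$ with $y_2^*=0$, set
$$g_1=\langle y,y^*\rangle,\qquad g_2=\langle y,y^*\times\mathbf e_2\rangle,\qquad g=\ell g_1\arctan(g_2/\ell).$$
Then $|V_jg|\lesssim1$, $V_2g_2=g_1$ and $V_2g_1=-g_2$. Therefore
$$V_2g=\frac{\ell^2g_1^2}{\ell^2+g_2^2}+O(\ell).$$
We have $|g_2|\le|y-y^*|$, and $g_1\ge1/2$ when $|y-y^*|\le1$. So (A.5) yields
$$\int\frac{\ell^2\,|u|^2}{\ell^2+|y-y^*|^2}\,d\rho\lesssim\ell\int(|u|^2+|u|v)\,d\rho. \tag{A.6}$$

*Step 3: geometry.* We have $\zeta=R(y_1+iy_2)-r$ and $\tau=Ry_3$. Put
$$R'=\max\{R,r\},\qquad y^\pm=\Big(\frac r{R'},\,0,\,\pm\sqrt{1-r^2/R'^2}\Big),\qquad\delta=\Big|y_1+iy_2-\frac r{R'}\Big|\le2 .$$
Then $|\zeta|\ge R'\delta/2$. This is clear if $R\ge r$. If $R<r$, it follows from $r\delta\le|\zeta|+(r-R)\le2|\zeta|$.

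Choose the sign to be that of $y_3$, and put $d=|y-y^\pm|$. Both vectors have unit length, so $|y_3^2-(y_3^\pm)^2|\le2\delta$. Hence $|y_3-y_3^\pm|^2$ and $|y_3|\,|y_3-y_3^\pm|$ are both at most $2\delta$. It follows that $d^2\le4\delta$ and $|y_3|d\le3\delta$. Since $R'\ge\ell^{-3}/2$, for $d>0$ we get
$$x_\omega\le\ell+\frac{4\ell^2}\delta+\frac{4\ell|y_3|}\delta\le\ell+\frac{16\ell^2}{d^2}+\frac{12\ell}d .$$
Thus $\min\{1,x_\omega^2\}\lesssim\ell^2/(\ell^2+d^2)$ in all cases. Apply (A.6) with $y^*=y^+$ and with $y^*=y^-$, and integrate against $r\,dr$ over $r>n/2$. Together with Step 1, this proves the lemma. ∎
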